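\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\HH}{\mathbf{H}}

\title{A TWO-IMPULSE PROOF OF LEAST SQUARES PHASE RETRIEVAL FROM SHORT-TIME FOURIER TRANSFORM MAGNITUDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Bendory and Eldar that, for a suitable window, a least-squares (LS) algorithm reconstructs every signal from its short-time Fourier transform (STFT) magnitude, up to global phase. We prove it by following the interference term of two impulses through the algorithm. This term is a delayed envelope times a pure tone, and the algorithm turns it into a single matrix entry. The proof needs only the discrete Fourier transform (DFT) of a tone and of a delayed vector. It uses no convolution theorem, circulant matrices, time-frequency shift operators or ambiguity function identities. The same calculation covers algebraic recovery of non-vanishing signals and signals of any dimension, and it leads to an explicit error bound under noise.
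\end{abstract}

\section{Introduction}\label{sec:intro}

In ptychography and in speech processing, one often observes the local power spectra of a signal but not their phases. Reconstructing the signal from such data is known as \emph{STFT phase retrieval}. A survey is given in \cite{GKR}.

A basic result in this area says that the full STFT magnitude determines every signal, provided that the ambiguity function of the window has no zeros. In \cite[Theorem 3.1]{BE}, Bendory and Eldar show that an explicit LS algorithm performs the reconstruction. The algorithm is a discrete form of Wigner distribution deconvolution \cite{RB}, and the same condition appears in quantum tomography \cite{DPS}.

We know of three approaches to the proof. In \cite{BE}, the DFT of the data is written as a triple sum and reduced to a family of circulant systems, which are then diagonalized. In \cite{BF}, the unknown matrix is expanded in the orthogonal basis of time-frequency shifts, and their commutation relations are applied. A condensed version of that argument appears in \cite{Li}. In \cite{GKR}, covariance and a Plancherel theorem for the STFT are used to factor the two-dimensional DFT of the data into two ambiguity functions. Each approach first derives a transform identity for a general input and then inverts it.

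In this paper we check the algorithm on one pair of impulses instead. The STFT of an impulse has only one term, so there are no sums to rearrange and no systems to solve. The ingredients are not new. Regarding intensities as linear functions of a rank-one matrix is the lifting idea of \cite{BBCE,CESV}. Splitting a spectrogram into interference terms is the quadratic superposition principle \cite{HB}. In \cite{MVI}, single-entry matrices are passed through a lifted measurement map in order to assemble its matrix numerically. Our observation is that each interference term can be carried through the whole inversion in one line, which proves the theorem. We have not seen it proved in this way.

Section \ref{sec:form} sets up the problem. Section \ref{sec:pr} gives the proof, compares it with earlier ones and draws some consequences. Section \ref{sec:ex} works out two small examples, and Section \ref{sec:conc} concludes.

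\section{Problem Formulation}\label{sec:form}

Throughout, indices are taken modulo $N$ and $\omega=e^{2\pi j/N}$. Given a known window $\g\in\mathbb{C}^N$, moved one sample at a time (the case $L=1$ treated in \cite{BE}), we measure
\begin{equation}\label{eq:meas}
\Y[m,k]=\Big|\sum_{a=0}^{N-1}\x[a]\,\g[m-a]\,\omega^{-ka}\Big|^2,\qquad m,k=0,\dots,N-1.
\end{equation}
We wish to find $\x\in\mathbb{C}^N$ \emph{up to global phase}, that is, to output $e^{j\phi}\x$ for some real $\phi$.

We write $\delta_a$ for the unit impulse at $a$, and call a vector \emph{non-vanishing} if none of its entries is zero. The DFT is $(\F\mathbf{u})[p]=\sum_n\mathbf{u}[n]\omega^{-pn}$, so that $(\F\delta_a)[p]=\omega^{-pa}$. We use two of its properties.
\begin{itemize}
\item[(T)] The DFT of the tone $k\mapsto\omega^{kd}$ is $N\delta_d$. This is a geometric sum. It also shows that $\F$ is onto, hence invertible.
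\item[(D)] Delaying a vector by $a$ multiplies its DFT by $\omega^{-pa}$. To see this, replace $n$ by $n+a$ in the definition.
\end{itemize}
Finally, let
\begin{equation}\label{eq:h}
\h_\ell[m]=\g[m]\,\overline{\g[m-\ell]},\qquad \HH_\ell=\F\h_\ell .
\end{equation}
The array $\HH_\ell[p]$ is the ambiguity function of the window.

The conjugate in (\ref{eq:h}) is present in the derivation of \cite[(3.2)]{BE}, but it is dropped in the printed theorem and algorithm. For real windows this makes no difference. For complex windows it must be restored, as we show in Section \ref{sec:ex}.

\section{Phase Retrieval from Interference Terms}\label{sec:pr}

\subsection{Exact Recovery via Least Squares}

Algorithm \ref{alg:LS} is the LS algorithm of \cite{BE}, and Theorem \ref{th:main} is its recovery guarantee.

\begin{algorithm}[ht]
\caption{LS recovery from the STFT magnitude \cite{BE}}\label{alg:LS}
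\textbf{Input:} The array $\Y$ and the window $\g$.\\
\textbf{Output:} An estimate $\hat\x$ of $\x$.
\begin{enumerate}
\item Take the DFT in $k$: $\z_\ell[m]=\sum_k\Y[m,k]\,\omega^{-k\ell}$.
\item For every $\ell$, let $\x_\ell=\F^{-1}\big(\F\z_\ell/(N\HH_\ell)\big)$, with entrywise division.
\item Form the matrix $\M$ with entries $\M[n,n+\ell]=\x_\ell[n]$.
\item Return $\hat\x=\sqrt{\lambda}\,\mathbf{u}$, where $\mathbf{u}$ is a unit eigenvector for the largest eigenvalue $\lambda$ of $\M$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:main}
Suppose that $\HH_0,\dots,\HH_{N-1}$ are non-vanishing. Then, for every $\x\in\mathbb{C}^N$, Algorithm \ref{alg:LS} applied to (\ref{eq:meas}) returns $\x$ up to global phase.
\end{theorem}

\begin{proof}
Multiplying out the square in (\ref{eq:meas}) gives $\Y=\sum_{a,b}\x[a]\overline{\x[b]}\,\Y_{ab}$, where
\begin{equation}\label{eq:fringe}
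\Y_{ab}[m,k]=\g[m-a]\,\overline{\g[m-b]}\,\omega^{k(b-a)}=\h_d[m-a]\,\omega^{kd},\qquad d=b-a.
\end{equation}
Steps 1--3 are linear, so we may run them on one $\Y_{ab}$ at a time. By (T), Step 1 gives $\z_\ell=0$, and hence $\x_\ell=0$, for $\ell\neq d$. For $\ell=d$, by (T) and (D),
\begin{equation}\label{eq:chain}
\Y_{ab}\xrightarrow{\text{Step 1}}N\h_d[m-a]
\xrightarrow{\ \F\ }N\HH_d[p]\,\omega^{-pa}
\xrightarrow{\div N\HH_d}\omega^{-pa}
\xrightarrow{\F^{-1}}\delta_a .
\end{equation}
Step 3 therefore puts $1$ at position $(a,a+d)=(a,b)$ and $0$ elsewhere. By linearity, the input $\Y$ gives $\M=\x\x^*$.

This matrix sends $\x$ to $\|\x\|_2^2\,\x$ and vanishes on $\x^\perp$. So $\lambda=\|\x\|_2^2$, and Step 4 returns $e^{j\phi}\x$, also when $\x=0$.
\end{proof}

The array $\Y_{ab}$ is the interference term of impulses at $a$ and $b$. The frequency of its tone gives their distance $b-a$, which Step 1 reads off. The delay of its envelope gives the position $a$, which Step 2 reads off.

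In contrast to \cite{BF,Li}, the proof needs no basis of time-frequency shifts and no commutation relations. In contrast to \cite{GKR}, it needs no covariance or Plancherel theorem for the STFT.

The closest proof, and the simplest earlier one that we know, is the original in \cite{BE}. Multiplying the first arrow of (\ref{eq:chain}) by $\x[a]\overline{\x[a+d]}$ and summing over $a$ would give the circulant system derived there. That proof must then invert the system, for which it quotes the diagonalization of circulant matrices, that is, the convolution theorem. We postpone the sum until after the inversion, when it merely lists the entries of $\x\x^*$. This removes the triple sum, the linear systems and the quoted theorem. What remains is (T), which \cite{BE} also uses, and (D), which is the one-term case of the theorem it quotes. The original proof is already short, and our gain is in the steps and tools required. We do not claim a new identity.

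\subsection{Algebraic Recovery from Two Diagonals}

Theorem \ref{th:main} does not depend on the remaining subsections, which record what else (\ref{eq:chain}) gives. The computation of $\x_\ell$ divides by $\HH_\ell$ alone. Hence $\x_\ell[n]=\x[n]\overline{\x[n+\ell]}$ as soon as this one vector is non-vanishing. We obtain the second theorem of \cite{BE}; see also \cite[Theorem 2.4]{BF}.

\begin{corollary}
Suppose that $\HH_0$, $\HH_1$ and $\x$ are non-vanishing. Then the recursion $\hat\x[0]=\sqrt{\x_0[0]}$, $\overline{\hat\x[n+1]}=\x_1[n]/\hat\x[n]$ returns $\x$ up to global phase.
\end{corollary}

\begin{proof}
We have $\hat\x[0]=|\x[0]|=c\,\x[0]$ with $|c|=1$. If $\hat\x[n]=c\,\x[n]$, then $\overline{\hat\x[n+1]}=\overline{\x[n+1]}/c$, and so $\hat\x[n+1]=c\,\x[n+1]$.
\end{proof}

\subsection{Extension to Higher Dimensions}

For signals on $\mathbb{Z}_N^r$, read each index as a vector and each product in an exponent as a dot product. Replace the factor $N$ by $N^r$ in (T), in Step 2 and in (\ref{eq:chain}). Properties (T) and (D) hold coordinate by coordinate, so the proof of Theorem \ref{th:main} applies unchanged.

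\subsection{Stable Recovery from Noisy Measurements}

The stability of Algorithm \ref{alg:LS} is discussed in \cite{BE} without an explicit bound, so we include one. The constant $\sqrt N\sigma$ below is known from \cite[Theorem 2.3]{BF}, and the passage from matrices to vectors is standard; compare \cite[Corollary 4.1]{Li}. For noisy data, we let Step 4 return $0$ if $\lambda<0$.

\begin{corollary}
Let $\sigma=\min_{\ell,p}|\HH_\ell[p]|>0$ and $\x\neq0$. For any real array $\eta$, the output of Algorithm \ref{alg:LS} on $\Y+\eta$ satisfies
\[
\min_\phi\|\hat\x-e^{j\phi}\x\|_2\le\frac{2\sqrt2\,\|\eta\|_F}{\sqrt N\,\sigma\,\|\x\|_2},
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{corollary}

\begin{proof}
Steps 1--3 send the $N^2$ arrays $\Y_{ab}$ to the standard basis of $\mathbb{C}^{N\times N}$. These arrays therefore form a basis, and $\M$ lists the coordinates of the input in it. Since $\overline{\Y_{ab}}=\Y_{ba}$ and the input is real, $\M$ is Hermitian.

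Steps 1, 2 and 3 multiply the Frobenius norm by $\sqrt N$, by at most $1/(N\sigma)$ and by $1$, respectively. Thus $\|\M-\x\x^*\|_F\le\varepsilon:=\|\eta\|_F/(\sqrt N\sigma)$. The quantity
\[
\|\M-\mathbf{v}\mathbf{v}^*\|_F^2=\|\M\|_F^2-2\mathbf{v}^*\M\mathbf{v}+\|\mathbf{v}\|_2^4
\]
is smallest at $\mathbf{v}=\hat\x$, because $\mathbf{v}^*\M\mathbf{v}\le\lambda\|\mathbf{v}\|_2^2$ with equality along $\mathbf{u}$. The triangle inequality now gives $\|\hat\x\hat\x^*-\x\x^*\|_F\le2\varepsilon$. With $s=\|\x\|_2^2+\|\hat\x\|_2^2$ and $t=|\x^*\hat\x|$, this yields
\[
4\varepsilon^2\ge\|\x\|_2^4+\|\hat\x\|_2^4-2t^2\ge\tfrac12(s-2t)(s+2t).
\]
Finally, $s-2t=\min_\phi\|\hat\x-e^{j\phi}\x\|_2^2$ and $s+2t\ge\|\x\|_2^2$.
\end{proof}

\section{Numerical Examples}\label{sec:ex}

Both examples have $N=3$ and can be checked by hand.

The first illustrates the proof. For $\g=(1,1,0)$ we have $\h_0=(1,1,0)$, $\h_1=(0,1,0)$ and $\h_2=(1,0,0)$. Their DFTs are $1+\omega^{-p}$, $\omega^{-p}$ and $1$, all non-vanishing. The signal $\x=(1,2j,0)$ gives
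\[
\Y[0,k]=1,\qquad \Y[1,k]=5-2j\omega^{k}+2j\omega^{2k},\qquad \Y[2,k]=4.
\]
Sorting by tone and then by delay, we get
\[
\Y[m,k]=\h_0[m]+4\,\h_0[m-1]-2j\,\h_1[m]\,\omega^k+2j\,\h_2[m-1]\,\omega^{2k}.
\]
By (\ref{eq:chain}), the coefficients $1,4,-2j,2j$ are placed at $(0,0)$, $(1,1)$, $(0,1)$ and $(1,0)$. The resulting matrix is $\x\x^*$.

The second shows that the conjugate in (\ref{eq:h}) is necessary. For $\g=(1,1,j)$, the unconjugated products $\g[m]\g[m-\ell]$ are $(1,1,-1)$, $(j,1,j)$ and $(1,j,j)$. A vector with two entries $\alpha$ and one entry $\beta$ has DFT magnitudes $|2\alpha+\beta|$, $|\alpha-\beta|$ and $|\alpha-\beta|$, so all three DFTs are non-vanishing. Yet every unit impulse gives $\Y\equiv1$, and no algorithm can distinguish $\delta_0$ from $\delta_1$.

\section{Conclusion}\label{sec:conc}

We proved the LS recovery theorem of \cite{BE}, for all signals and all windows satisfying its condition, by running the algorithm on the interference term of two impulses. The condition on the window enters only through one division. It is not necessary for uniqueness: the ambiguity function may vanish on certain sets without destroying phase retrieval \cite{Ba}. In that regime the arrays $\Y_{ab}$ are linearly dependent, and recovery has to use the rank-one structure of $\x\x^*$, which our linear argument does not do.

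\end{document}
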